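# Token Shift: Sharp Conditions for Sign Flips under Center-and-Scale Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Center-and-scale normalization can reverse the sign of the dot product between two tokens. For independent Gaussian tokens, Huang, Kümmerle and Zhang proved that this happens with probability at least 40% when the dot product of the means exceeds a sum of six terms with leading coefficient 12. We lower this coefficient to $\Phi^{-1}(0.9)=1.2815\ldots$ in every dimension and show that this value is optimal. We then find a condition that is both necessary and sufficient, up to an absolute constant. It is expressed by a single ratio, which determines the order of the flip probability for all means, variances and dimensions. Finally, we prove a formula for the flip probability whose error vanishes in high dimension, uniformly in all means and variances. The formula extends to non-Gaussian tokens with bounded densities and third moments.

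## 1 Introduction

A Transformer [2] represents its input by token vectors in $\mathbb R^D$ and compares them through dot products:
$$\operatorname{Attention}(Q,K,V)=\operatorname{softmax}\big(QK^\top/\sqrt D\big)V .$$
The tokens usually pass through a layer such as LayerNorm [3], which subtracts a mean and divides by a standard deviation. Since dot products are not invariant under this operation, two aligned tokens may become opposed.

Huang, Kümmerle and Zhang [1] call this effect *token shift* and use it to motivate UnitNorm, a normalization without centering. Their main result on token shift [1, Theorem 2.1] is a sufficient condition for a sign flip to have probability at least 40%. It leaves open how large the means must really be, whether large means are needed at all, and what the probability equals.

This work has three contributions: 1) we weaken their condition so that its leading constant is optimal (Theorem 2.1); 2) we characterize frequent sign flips in every dimension (Theorem 2.2 and Corollary 2.3); 3) we compute the flip probability in high dimension, without assuming Gaussianity (Theorem 2.4).

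## 2 Sign Flips in Normalization

Consider tokens $x=\mu_x+\sigma_x\circ g$ and $y=\mu_y+\sigma_y\circ h$, where $\sigma_x,\sigma_y\in(0,\infty)^D$ and $\circ$ is the entrywise product. The normalized tokens are $\tilde x=g$ and $\tilde y=h$. Unless stated otherwise, $g$ and $h$ are independent standard Gaussian vectors, as in [1]. Put
$$m=\mu_x^\top\mu_y,\quad a=\sigma_x\circ\mu_y,\quad b=\sigma_y\circ\mu_x,\quad \lambda=\sigma_x\circ\sigma_y,\quad \Lambda=\operatorname{diag}(\lambda).$$
The dot products before and after normalization are
$$S=x^\top y=m+a^\top g+b^\top h+g^\top\Lambda h,\qquad T=\tilde x^\top\tilde y=g^\top h,$$
and the flip probability is $p=\Pr(\operatorname{sgn}S\ne\operatorname{sgn}T)$.

We write $\|\cdot\|$ for the Euclidean norm, so that $\operatorname{Var}S=\|a\|^2+\|b\|^2+\|\lambda\|^2$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $Z,Z'$ are standard normal variables independent of each other and of the tokens. The letters $c,C$ denote positive absolute constants that may change between lines. The three theorems are proved in Appendix B.

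### 2.1 Token shift

In this notation, [1, Theorem 2.1] states that $p\ge0.40$ if
$$|m|\ge12\big(\|\lambda\|+\|\lambda\|_\infty\big)+5\big(\|a\|+\|b\|+\|a\|_\infty+\|b\|_\infty\big).\tag{1}$$
Our first theorem contains this result.

**Theorem 2.1 (The optimal constant for a 40% flip probability).** *Let $z=\Phi^{-1}(0.9)=1.28155\ldots$. For every $D\ge1$, if*
$$m^2\ge z^2\operatorname{Var}S+14\|a\|\|b\|,\tag{2}$$
*then $0.40\le p\le0.60$. In particular, this holds if*
$$|m|\ge z\|\lambda\|+2.1\big(\|a\|+\|b\|\big).\tag{3}$$
*No condition of the form (1) in which $\|\lambda\|$ has a coefficient below $z$ implies $p\ge0.40$, however large the other five coefficients are.*

Conditions (1)–(3) force the sign of $S$ to be nearly deterministic, but flips can be frequent without this. To capture every case, let $\bar\lambda=D^{-1}\sum_i\lambda_i$ and $\lambda'=\lambda-\bar\lambda\mathbb 1$. The part of $S$ orthogonal to $T$ in $L^2$ is
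$$W=S-\bar\lambda T,$$
and the remaining part $\bar\lambda T$ has standard deviation $\tau=\bar\lambda\sqrt D=\sigma_x^\top\sigma_y/\sqrt D$. Define the **shift ratio**
$$\Theta=\frac{\|W\|_{L^2}}{\tau}=\frac{\sqrt{m^2+\|a\|^2+\|b\|^2+\|\lambda'\|^2}}{\sigma_x^\top\sigma_y/\sqrt D}.$$

We also need a sequence of numbers $\delta_D$. Set $\delta_1=0$. For $D\ge2$, let $V_D$ be the difference of two independent $\chi^2_{D-1}$ variables, independent of $Z,Z'$, and set
$$\delta_D=\tfrac12\sup_{t>0}\Pr\big(|Z|<t<|Z'|,\ |V_D|<Z'^2-Z^2\big).\tag{4}$$

**Theorem 2.2 (The shift ratio controls sign flips in every dimension).** *For all $D\ge1$ and all means and variances,*
$$c\min(1,\Theta)\le p\le C\min(1,\Theta),\tag{5}$$
*and, if $\Theta>0$,*
$$\Big|p-\frac12\Big|\le\delta_D+C\,\frac{\log(2+\Theta)}{\Theta}.\tag{6}$$
*Here $\delta_D\le\delta_2=\Phi(\sqrt{2\log2})-\Phi(\sqrt{\log2})=0.0830\ldots$, and $\delta_D\le0.1/\sqrt{D-3}$ for $D\ge4$.*

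*Both terms of (6) are optimal. For each $D$, the numbers $\frac12\pm\delta_D$ are limit points of $p$ as $\Theta\to\infty$. The last term cannot be replaced by a function that is $o(\log\Theta/\Theta)$.*

Since $\frac12-\delta_2>0.4169$, we immediately obtain a criterion.

**Corollary 2.3 (A necessary and sufficient condition).** *There are absolute constants $c_0,C_0>0$ such that, in every dimension,*
$$\Theta\ge C_0\ \Longrightarrow\ p\ge0.41,\qquad\qquad p\ge0.40\ \Longrightarrow\ \Theta\ge c_0 .$$
*In particular, $p\ge 0.41$ whenever $|\mu_x^\top\mu_y|\ge C_0\,\sigma_x^\top\sigma_y/\sqrt D$.*

**Remark.** Up to the constant, the six terms of (1) can therefore be replaced by the single term $\tau$. This term is at most $\|\lambda\|$ and can be smaller by a factor approaching $\sqrt D$. The norms $\|a\|$ and $\|b\|$, which are obstacles in (1), appear in the *numerator* of $\Theta$. The criterion also covers orthogonal means, for which (1) never holds.

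In high dimension we can identify $p$ itself.

**Theorem 2.4 (A uniform formula for the flip probability).** *Let the $2D$ entries of $g$ and $h$ be independent with mean $0$ and variance $1$, and let their densities and third absolute moments be bounded by $K$. Put*
$$p_*=\mathbb E\,\Phi\big(|W|/\tau\big)-\tfrac12 .$$
*Then, for all means and variances, $|p-p_*|\le C_KD^{-1/20}$. For Gaussian tokens, $|p-p_*|\le C\log(2D)/\sqrt D$. Moreover,*
$$\max\Big\{c_K\min(1,\Theta),\ \tfrac12-C_K\Theta^{-1/3}\Big\}\le p_*\le\Phi(\Theta)-\tfrac12.\tag{7}$$
*The constants $c_K,C_K>0$ depend only on $K$.*

Consequently, as $D\to\infty$ with $K$ fixed, $p\to\frac12$ if and only if $\Theta\to\infty$, and $p\to0$ if and only if $\Theta\to0$. Also, $p\ge0.40$ requires $\Theta\ge z-o(1)$, with the same $z$ as in Theorem 2.1. Appendix A works out the resulting threshold for LayerNorm.

### 2.2 Attention shift

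Softmax is unchanged when a constant is added to all scores, so the order of the scores matters more directly than their signs. Let $y_1,y_2$ be independent copies of the Gaussian token $y$, independent of $x$. Normalization reverses their attention order exactly when it flips the sign of $x^\top(y_1-y_2)/\sqrt2$. This is our model with $\mu_y=0$. Condition (1) then always fails, whereas Theorems 2.2 and 2.4 apply.

For example, suppose that the means and variances are shared across features, and let $\alpha$ be the ratio of the query's mean to its standard deviation. Then $W/\tau\sim\mathcal N(0,\alpha^2)$. The probability of reversing two keys has order $\min(1,|\alpha|)$ in every dimension, and it equals
$$\frac{\arctan|\alpha|}{\pi}+O\Big(\frac{\log(2D)}{\sqrt D}\Big).$$
Thus ratios of order $D^{-1/4}$ flip a constant fraction of the signs (Appendix A), but ratios of constant order are needed to reorder a constant fraction of the pairs of identically distributed keys.

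## 3 Methodology

The proof in [1] applies Bernstein's inequality to $S$. For Theorem 2.1 we instead write $S$ as a mixture of normal laws and use the convexity of its conditional standard deviation (Lemma B.1).

Theorem 2.2 requires the joint law of $S$ and $T$, which conditioning reduces to three parameters. Put $\hat g=g/\|g\|$ and
$$u=m+a^\top g,\qquad n=b+\Lambda g,\qquad w=n^\top\hat g,\qquad v=\|n-w\hat g\|,\qquad X=(u,v,w).$$
Given $g$, the pair $(T/\|g\|,S)$ has the law of $(Z,\,u+vZ'+wZ)$. Therefore
$$1-2p=\mathbb E\,\psi(X),\tag{8}$$
where, by the symmetry of $Z$,
$$\psi(u,v,w):=\mathbb E\big[\operatorname{sgn}Z\,\operatorname{sgn}(u+vZ'+wZ)\big]=\operatorname{sgn}(w)\Pr\big(|u+vZ'|<|wZ|\big).$$

**Lemma 3.1 (Stability of the conditional sign correlation).** *For all $X=(u,v,w)\neq0$ and $X_0=(u_0,v_0,w_0)$ in $\mathbb R^3$,*
$$|\psi(X)-\psi(X_0)|\le\frac{C}{\|X\|}\Big(|w-w_0|+\frac{|w_0|}{\|X_0\|}\|X-X_0\|\Big)\le\frac{2C\|X-X_0\|}{\|X\|},\tag{9}$$
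*with the convention $0/0=0$. Moreover,*
$$1-\psi(X)\ge\frac{\sqrt{u^2+v^2}}{10\|X\|}.\tag{10}$$

We use (9) to delete the bilinear term of $S$. The factor $|w_0|/\|X_0\|$ is then typically $O(D^{-1/2})$, so the deletion costs $\tau$ rather than $\|\lambda\|$. The linear problem that remains has an exact solution (Lemma B.3).

## 4 Discussion

### 4.1 Related work

**Normalization and signs.** The closest work is [1], from which we take the model and the reduction of the 40% bound to a 10% tail bound. We know of no later improvement of its theorem. Brody, Alon and Yahav [4] analyze the geometry of centering. Dong [5] computes sign changes caused by weight flips using the classical arcsine law for jointly Gaussian pairs, which does not apply to $(S,T)$.

**Tails of quadratic forms.** Cantelli's inequality already allows (1) to be replaced by $|m|\ge3\sqrt{\operatorname{Var}S}$, and refined Hanson–Wright inequalities are available [6, 7]. Chernoff bounds cannot give a leading constant below $\sqrt{2\log10}\approx2.15$, their value in the Gaussian limit. Extremal problems related to Lemma B.1 were studied for normal scale mixtures by Efron and Olshen [8], and for positive quadratic forms by Székely and Bakirov [9]. For small $\Theta$, the Carbery–Wright inequality [10] bounds $p$ by a fractional power of $\Theta$, whereas (5) gives the exact order.

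**Asymptotic independence.** Theorem 2.4 expresses the approximate independence of $W$ and $T$. On Wiener chaos this phenomenon is known [11, 12]. Our estimates concern signs, are uniform in all coefficients, and allow non-Gaussian inputs. The non-Gaussian proof uses Slepian–Stein interpolation (see [14]) and smoothing as in the invariance principle [13], but it needs no low-influence assumption on $W$. The Laplace transform step in Lemma B.2 is standard; see [15].

## 5 Limitations

- **Constants.** The numbers $14$ and $2.1$ are not claimed to be optimal. We have not evaluated $c_0$ and $C_0$, so the numerical improvement of (1) comes from Theorem 2.1.
- **Model.** As in [1], features are independent and normalization uses population statistics. Sample statistics are treated only in Appendix A.
- **Discrete tokens.** The density assumption in Theorem 2.4 cannot simply be removed. For random signs with zero means and $\lambda=(1,1,D^{-2},\dots,D^{-2})$, the first two products cancel with probability $\frac12$. In this case $p\to\frac14$ although $\Theta\to\infty$.

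## 6 Conclusion

In the Gaussian token model, normalization flips signs frequently exactly when the shift ratio is not small. A condition on the means alone gives a 40% guarantee with optimal leading constant $\Phi^{-1}(0.9)$. In high dimension, one formula gives the flip probability for all means and variances and for a broad class of noise distributions.

## References

[1] N. Huang, C. Kümmerle, X. Zhang. UnitNorm: Rethinking normalization for Transformers in time series. arXiv:2405.15903, 2024.

[2] A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.

[3] J. L. Ba, J. R. Kiros, G. E. Hinton. Layer normalization. arXiv:1607.06450.

[4] S. Brody, U. Alon, E. Yahav. On the expressivity role of LayerNorm in Transformers' attention. *Findings of ACL*, 2023.

[5] L. Dong. A geometric analysis of sign-magnitude asymmetry in a ReLU + RMSNorm block under ternary quantization. arXiv:2605.18933.

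[6] K. Moshksar. Refining concentration bounds for Gaussian quadratic chaos with applications. arXiv:2412.03774.

[7] M. Skórski. A sharp Hanson–Wright inequality by diagonal tilting. arXiv:2612.51047.

[8] B. Efron, R. A. Olshen. How broad is the class of normal scale mixtures? *Ann. Statist.* 6, 1978.

[9] G. J. Székely, N. K. Bakirov. Extremal probabilities for Gaussian quadratic forms. *Probab. Theory Related Fields* 126, 2003.

[10] A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 2001.

[11] I. Nourdin, J. Rosiński. Asymptotic independence of multiple Wiener–Itô integrals and the resulting limit laws. *Ann. Probab.* 42, 2014.

[12] C. A. Tudor. Multidimensional Stein method and quantitative asymptotic independence. arXiv:2302.09946.

[13] E. Mossel, R. O'Donnell, K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.* 171, 2010.

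[14] A. Röllin. Stein's method in high dimensions with applications. *Ann. Inst. H. Poincaré Probab. Statist.* 49, 2013.

[15] S. Tu, R. Boczar. An elementary proof of anti-concentration for degree two non-negative Gaussian polynomials. arXiv:2301.05992.

[16] S. Kwapień. A remark on the median and the expectation of convex functions of Gaussian vectors. *Probability in Banach Spaces 9*, 1994.

[17] A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 1973.

[18] R. L. Plackett. A reduction formula for normal multivariate integrals. *Biometrika* 41, 1954.

[19] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[20] M. Rudelson, R. Vershynin. Small ball probabilities for linear images of high dimensional distributions. *Int. Math. Res. Not.*, 2015; arXiv:1402.4492.

## Appendix A. The Threshold in High Dimension

Suppose that each token has a mean and a variance shared across features, and let $\alpha,\beta$ be the two ratios of mean to standard deviation. In the Gaussian case, [1, Appendix A] obtains $p\ge0.40$ for large $D$ when $\alpha,\beta\ge6D^{-1/4}$.

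**Proposition A.1.** *Let the entries of $g,h$ be i.i.d. from a fixed law with mean $0$ and variance $1$. If $\sqrt D\alpha\beta\to t$ and $\alpha^2+\beta^2\to s^2$ as $D\to\infty$, then*
$$p\to\mathbb E\,\Phi(|t+sZ|)-\tfrac12 .$$
*The limit is the same when each token is normalized by its sample mean and variance. For $\alpha=\beta=\kappa D^{-1/4}$ with $\kappa>0$, it equals $\Phi(\kappa^2)-\frac12$, which is at least $0.40$ exactly when $\kappa\ge\sqrt z=1.132\ldots$.*

*Proof.* With $\bar g,\bar h$ the sample means,
$$S/\tau=\sqrt D\alpha\beta+\beta\sqrt D\,\bar g+\alpha\sqrt D\,\bar h+T/\sqrt D .$$
The variables $g_i,h_i,g_ih_i$ are centered and orthonormal. By the central limit theorem, $(T/\sqrt D,S/\tau)$ converges in law to $(Z',\,t+sZ+Z')$. The limit gives no mass to the axes, so $p\to\frac12\Pr(|Z'|<|t+sZ|)$. With sample statistics, the normalized dot product has the sign of $T-D\bar g\bar h$. The term $D\bar g\bar h$ is bounded in $L^2$, so the limit is unchanged. ∎

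## Appendix B. Proofs

Each auxiliary lemma follows the proof that first uses it.

### B.1 Proof of Theorem 2.1

By exchanging $x$ and $y$, and replacing $x$ by $-x$, we may assume $\|a\|\le\|b\|$ and $m>0$. Since $T$ is symmetric,
$$p=\tfrac12-\Pr(S<0,T<0)+\Pr(S<0,T>0).$$
It suffices to prove $\Pr(S<0)\le0.1$.

Put $R=\|b+\Lambda g\|$, $t=m/R$ and $\xi=-a^\top g/m$. Then $\Pr(S<0\mid g)=H(\xi)$, where $H(s)=\Phi(-t(1-s))$. We claim that for all $t>0$ and $s\in\mathbb R$,
$$H(s)\le\Phi(-t)+t\varphi(t)\,s+s_+^2+\tfrac14s_-^2.\tag{11}$$
For $s<1$ we have $H''(s)=r^3\varphi(r)/(1-s)^2$ with $r=t(1-s)$, and $r^3\varphi(r)\le\frac12$. Hence the first-order Taylor remainder at $0$ is at most $s^2/4$ for $s\le0$. For $0\le s\le\frac34$ it is at most
$$\tfrac12\big(-\log(1-s)-s\big)\le\frac{s^2}{4(1-s)}\le s^2 .$$
For $\frac34\le s\le1$ we have $H(s)\le\frac12\le s^2$, and for $s\ge1$ we have $H(s)\le1\le s^2$. This proves (11).

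We now take expectations in (11). The last two terms contribute $\frac58\|a\|^2/m^2$.

For the linear term, put $\omega(R)=(m/R)\varphi(m/R)$. Then $|\omega'(R)|=t^2|t^2-1|\varphi(t)/m\le0.663/m$, the maximum being attained at $t^2=(5+\sqrt{17})/2$. Since $\xi$ is odd in $g$ and $|R(g)-R(-g)|\le2\|b\|$,
$$\mathbb E[\omega(R)\xi]=\tfrac12\mathbb E\big[(\omega(R(g))-\omega(R(-g)))\xi\big]\le\frac{0.663\|b\|}{m}\,\mathbb E|\xi|\le\frac{0.53\|a\|\|b\|}{m^2}.$$

For the first term, apply Lemma B.1 to $U=z^2R^2/m^2$. By (2),
$$1-\mathbb EU\ge\big(z^2\|a\|^2+14\|a\|\|b\|\big)/m^2 .$$
Combining the three estimates and using $0.075z^2>0.12$, we obtain
$$\Pr(S<0)\le0.1+\frac{(0.625-0.12)\|a\|^2-(1.05-0.53)\|a\|\|b\|}{m^2}\le0.1 .$$

Condition (3) implies (2), because
$$z^2(\|a\|^2+\|b\|^2)+14\|a\|\|b\|\le\tfrac{z^2+7}{2}(\|a\|+\|b\|)^2\le2.1^2(\|a\|+\|b\|)^2.$$

For optimality, fix $0<t<z$ and take unit variances and $\mu_x=\mu_y=\sqrt t\,D^{-1/4}\mathbb 1$. Then $m=t\|\lambda\|$, and the other five norms in (1) are $o(\|\lambda\|)$. Proposition A.1 gives $p\to\Phi(t)-\frac12<0.40$. Choosing $t$ above the proposed coefficient finishes the proof. ∎

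**Lemma B.1 (Normal mixtures with a convex scale).** *Let $U\ge0$ be such that $\sqrt U$ is a convex function of a standard Gaussian vector, and suppose $d=1-\mathbb EU\ge0$. Then $\mathbb E\,\Phi(-z/\sqrt U)\le0.1-0.075\,d$.*

*Proof.* Let $f(u)=\Phi(-z/\sqrt u)$ with $f(0)=0$, and let $k=f'(1)=z\varphi(z)/2\in(0.1124,0.1125)$. The gap between the tangent at $1$ and $f$ is
$$\gamma(u)=0.1+k(u-1)-f(u),\qquad \gamma''(u)=\frac{t^5(3-t^2)\varphi(t)}{4z^4},\quad t=\frac z{\sqrt u}.$$
Thus $\gamma$ is concave on $[0,z^2/3]$, and it is convex and nonnegative on $[z^2/3,\infty)$.

Let $r_0=0.35$. We have $\gamma(0)>-0.0125$, and $\gamma(r_0^2)>0$ because $\Phi(-z/r_0)<0.001$. By concavity,
$$\gamma\ge-0.0125\ \text{ on }[0,r_0^2],\qquad \gamma\ge0\ \text{ on }[r_0^2,\infty).\tag{12}$$
The logarithmic derivative of $t^5(3-t^2)\varphi(t)$ is $5/t-t-2t/(3-t^2)$, which is positive for $0<t\le1.3$. Hence $\gamma''$ decreases on $[1,\infty)$, and $\gamma(1+s)/s^2$ decreases for $s>0$. Since $\Phi(-z/\sqrt3)<0.2297$, we have $\gamma(3)>0.095$. Therefore
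$$\gamma(1+s)\ge0.095\,s^2/4\qquad(0\le s\le2).\tag{13}$$

Let $F(r)=\Pr(\sqrt U\le r)$. A convex function of a Gaussian vector is at most its mean with probability at least $\frac12$ [16], so $F(1)\ge\frac12$. Gaussian measure is log-concave [17], so $F$ is log-concave.

Put $q=F(r_0)$ and $\eta=\mathbb E(U-1)_+$. Then $\eta+d=\mathbb E(1-U)_+\le1$. With $s(r)=(r-r_0)/(1-r_0)$,
$$\eta+d=\int_0^12rF(r)\,dr\ge\int_{r_0}^12r\,q^{1-s(r)}F(1)^{s(r)}\,dr\ge(1-r_0^2)\sqrt{qF(1)}.$$
The last step uses Jensen's inequality, the bound $F(1)\ge q$, and the fact that $s(r)$ has mean at least $\frac12$ under the weight $2r$. It follows that $0.0125\,q\le0.0325(\eta+d)^2$.

Since $\Pr(U>1)\le\frac12$ and $\gamma(1)=0$, convexity and (13) give
$$\mathbb E[\gamma(U);U>1]\ge\tfrac12\gamma(1+2\eta)\ge0.0475\,\eta^2 .$$
Together with (12), and minimizing over $\eta$, this yields
$$\mathbb E\gamma(U)\ge0.0475\,\eta^2-0.0325(\eta+d)^2\ge-0.103\,d^2 .$$
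Also $\mathbb E\gamma(U)\ge-0.0125$ by (12). The minimum of two nonnegative numbers is at most their geometric mean, so $\mathbb E\gamma(U)\ge-0.036\,d$. Finally, $\mathbb Ef(U)=0.1-kd-\mathbb E\gamma(U)\le0.1-0.075\,d$. ∎

### B.2 Proof of Lemma 3.1

The function $\psi$ is homogeneous of degree $0$. We first show that $\psi=w\chi$ on the unit sphere, with $\chi$ Lipschitz.

Where $w\ne0$, the formula $\psi=2\operatorname{sgn}(w)\,\mathbb E\Phi(-|u+vZ'|/|w|)$ shows that $\psi/w$ is locally Lipschitz. Near $w=0$ we use Plackett's identity [18]: the derivative of a bivariate normal distribution function with respect to the correlation is its density. For standard normal $Z_1,Z_2$ with correlation $r$, it gives
$$\frac{\partial}{\partial r}\mathbb E\big[\operatorname{sgn}Z_1\operatorname{sgn}(t+Z_2)\big]=\frac{2}{\pi\sqrt{1-r^2}}\,e^{-t^2/(2(1-r^2))}.$$
Integrating from $0$ to $w/\sqrt{v^2+w^2}$, with $t=u/\sqrt{v^2+w^2}$, we get
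$$\psi(u,v,w)=\frac{2w}{\pi}\int_0^1k\big(u,\ v^2+(1-s^2)w^2\big)\,ds,\qquad k(u,\Delta)=\Delta^{-1/2}e^{-u^2/(2\Delta)} .$$
Extended by $k(u,0)=0$, the kernel is continuously differentiable on $(\mathbb R\times[0,\infty))\setminus\{0\}$. The integral is therefore locally Lipschitz wherever $(u,v)\ne0$. By compactness, $\chi$ is bounded and Lipschitz on the sphere.

Now $\psi(X)=\frac w{\|X\|}\chi\big(\frac X{\|X\|}\big)$, which gives (9) when $X_0=0$. Otherwise (9) follows from
$$\Big|\frac w{\|X\|}-\frac{w_0}{\|X_0\|}\Big|\le\frac{|w-w_0|}{\|X\|}+\frac{|w_0|\|X-X_0\|}{\|X_0\|\|X\|},\qquad\Big\|\frac X{\|X\|}-\frac{X_0}{\|X_0\|}\Big\|\le\frac{2\|X-X_0\|}{\|X\|}.$$

For (10), let $G=\sqrt{u^2+v^2}\le|u|+|v|$, and assume $G>0$. Then
$$1-\psi(X)\ge\Pr(|u+vZ'|\ge G)\,\Pr\big(|Z|\le G/\|X\|\big)\ge\Phi(-1)\,(2\Phi(1)-1)\,\frac G{\|X\|}\ge\frac{G}{10\|X\|}.\qquad∎$$

### B.3 Proof of Theorem 2.2

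**Dimension one.** Let $\alpha=\mu_x/\sigma_x$ and $\beta=\mu_y/\sigma_y$. By independence,
$$1-2p=4\Phi(-|\alpha|)\Phi(-|\beta|),\qquad 1+\Theta^2=(1+\alpha^2)(1+\beta^2).$$
Both $p$ and $\min(1,\Theta)$ are thus comparable to $\min(1,\max(|\alpha|,|\beta|))$, which gives (5). The bound $2\Phi(-|\alpha|)\le e^{-\alpha^2/2}\le(1+\alpha^2)^{-1/2}$ gives (6).

From now on $D\ge2$. Rescale $x$ so that $\mathbb ES^2=\|W\|_{L^2}^2+\tau^2=1$. Then $\tau=(1+\Theta^2)^{-1/2}$. The variable $N=\|X\|=\|(u,n)\|$ is the norm of an affine function of $g$, and $\mathbb EN^2=1$.

**Proof of (5).** Put $w'=w-\bar\lambda\|g\|$ and $N'=\|(u,v,w')\|=\|(u,n-\bar\lambda g)\|$. Then $\|N'\|_{L^2}=\|W\|_{L^2}$. Both $N^2$ and $N'^2$ are sums of squares of normal variables. By Minkowski's inequality, the $L^4$ norms of $N$ and $N'$ are therefore at most $3^{1/4}$ times their $L^2$ norms.

Since $\psi(0,0,\bar\lambda\|g\|)=1$, we obtain from (8), (9) and Hölder's inequality that
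$$2p\le C\,\mathbb E\frac{N'}{\bar\lambda\|g\|}\le\frac C{\bar\lambda}\|N'\|_{L^4}\,\big\|\,\|g\|^{-1}\big\|_{L^{4/3}}\le\frac{C\|W\|_{L^2}}{\bar\lambda\sqrt D}=C\Theta .$$

For the lower bound, write $w'=b^\top\hat g+\|g\|\sum_i\lambda_i'\hat g_i^2$. Since $\sum_i\lambda_i'=0$, the moments of the uniform law on the sphere give
$$\mathbb Ew'^2=\frac{\|b\|^2}{D}+\frac{2\|\lambda'\|^2}{D+2}\le\frac12\|W\|_{L^2}^2 .$$
Hence $G=\sqrt{u^2+v^2}$ satisfies $G\le N'$ and $\mathbb EG^2\ge\frac12\|W\|^2_{L^2}$. By Cauchy–Schwarz and Hölder,
$$\tfrac14\|W\|_{L^2}^4\le\mathbb E[G/N]\;\mathbb E[G^3N]\le3\|W\|_{L^2}^3\,\mathbb E[G/N].$$
Now (8) and (10) give $p\ge\|W\|_{L^2}/240=\Theta/(240\sqrt{1+\Theta^2})$.

**Proof of (6).** Let $S_0=m+a^\top g+b^\top h$, and define $X_0$ like $X$ with $b$ in place of $n$. Then $\mathbb E\psi(X_0)=\mathbb E[\operatorname{sgn}T\operatorname{sgn}S_0]$, which has absolute value at most $2\delta_D$ by Lemma B.3.

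Let $\hat b$ be a unit vector with $b=\|b\|\hat b$. We have
$$w-w_0=\frac{g^\top\Lambda g}{\|g\|},\qquad\|X-X_0\|\le\|\Lambda g\|,\qquad\frac{|w_0|}{\|X_0\|}\le\frac{|\hat b^\top g|}{\|g\|}.$$
Since $\Lambda^2\preceq\|\lambda\|_1\Lambda$, the arithmetic–geometric mean inequality gives
$$g^\top\Lambda g+|\hat b^\top g|\,\|\Lambda g\|\le g^\top Bg,\qquad B=\tfrac32\Lambda+\tfrac12\|\lambda\|_1\hat b\hat b^\top .$$
Here $B\succeq0$ and $\operatorname{tr}B=2\|\lambda\|_1=2\tau\sqrt D$.

Put $P(g)=2g^\top Bg+\operatorname{tr}B$. Considering $\|g\|\ge1$ and $\|g\|<1$ separately, we see that $g^\top Bg/\|g\|\le P(g)/(1+\|g\|)$. Thus, by (9),
$$|\psi(X)-\psi(X_0)|\le C\min\Big(1,\frac{P(g)}{(1+\|g\|)N}\Big).$$
Moreover $\|P\|_{L^2}\le(2\sqrt3+1)\operatorname{tr}B\le9\tau\sqrt D$. Lemma B.2 with $\eta=9\tau$ bounds the expectation by $C\log(2+\Theta)/\Theta$. This proves (6). The estimates on $\delta_D$ are part of Lemma B.3.

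**Optimality of $\delta_D$.** Fix $t>0$ and choose the following parameters.

| Feature | $\sigma_x=\sigma_y$ | $\mu_x$ | $\mu_y$ |
|---|---|---|---|
| $1$ | $\varepsilon$ | $\mp1/(\sqrt2\varepsilon)$ | $1/(\sqrt2\varepsilon)$ |
| $2$ | $\varepsilon^2$ | $1/\varepsilon$ | $\varepsilon t\pm1/(2\varepsilon)$ |
| $3,\dots,D$ | $\varepsilon$ | $0$ | $0$ |

Then $m=t$. As $\varepsilon\to0$, we have $\Theta\to\infty$ and $S\to t+(g_1\mp h_1)/\sqrt2$ in $L^2$. By the equality case of Lemma B.3, $1-2p$ tends to $\pm$ the probability in (4). Optimizing over $t$ gives the claim.

**Optimality of the logarithm.** Take zero means and $\lambda=(1,\varepsilon/\sqrt D,\dots,\varepsilon/\sqrt D)$ with $0<\varepsilon<1$. As $D\to\infty$, we have $\delta_D\to0$, $\tau\to\varepsilon$, $W\to g_1h_1$ in $L^2$, and $\Theta\to1/\varepsilon$. Theorem 2.4, whose proof does not use this paragraph, gives
$$1-2p\to\Pr(|g_1h_1|<\varepsilon|Z|)\ge c\int_\varepsilon^1\frac\varepsilon s\,ds=c\,\varepsilon\log\frac1\varepsilon.\qquad∎$$

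**Lemma B.2 (A weighted small-ball estimate).** *Let $N=\|d+Mg\|$ for a vector $d$ and a matrix $M$, with $\mathbb EN^2=1$. Let $\eta>0$, and let $P$ be a polynomial of degree at most $2$ with $\|P(g)\|_{L^2}\le\eta\sqrt D$. Then $Y=|P(g)|/(1+\|g\|)$ satisfies*
$$\mathbb E\min(1,Y/N)\le C\eta\log(2+1/\eta).$$

*Proof.* For a unit vector $e$, write $g=\xi e+g'$ with $g'\perp e$, and expand
$$P=P_0(g')+\xi P_1(g')+(\xi^2-1)P_2 .$$
By orthogonality, $\|P_j\|_{L^2}\le\eta\sqrt D$. Gaussian polynomials of degree at most $2$ satisfy $\|\cdot\|_{L^4}\le3\|\cdot\|_{L^2}$ [19, Chapter 5]. Also $\|(1+\|g'\|)^{-1}\|_{L^4}\le C/\sqrt D$, because $\mathbb E\|g'\|^{-4}=1/((D-3)(D-5))$ for $D\ge6$. Hence
$$\mathbb E[Y^2\mid\xi]^{1/2}\le C\eta(1+\xi^2),\qquad\|Y\|_{L^2}\le C\eta.\tag{14}$$
We claim that
$$\mathbb E\big[(\eta+Y)\mathbf 1_{N\le t}\big]\le C\eta\min(t,1)\qquad(t>0).\tag{15}$$
By (14), we may assume $t\le\frac18$.

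*Case 1: some unit vector $\nu$ has $\mathbb E(\nu^\top(d+Mg))^2\ge\frac14$.* Write $\nu^\top(d+Mg)=d_0+s\xi$, with $s\ge0$ and $\xi=e^\top g$ for a unit vector $e$. By (14), the left side of (15) is at most
$$C\eta\int_{|d_0+s\xi|\le t}(1+\xi^2)\varphi(\xi)\,d\xi .$$
If $s\ge\frac14$, the integral is at most $Ct$. Otherwise $|d_0|\ge\frac14$. The domain is then empty if $s=0$, and if $s>0$ it is an interval of length $2t/s$ on which $|\xi|\ge1/(8s)$. There the integrand is at most $C/|\xi|\le8Cs$, so the integral is again at most $Ct$.

*Case 2: there is no such $\nu$.* Then $\|d\|^2<\frac14$, and the singular values $s_j$ of $M$ satisfy $s_j^2<\frac14$ and $\sum_js_j^2>\frac34$. By concavity, $\log(1+s_j^2/t^2)\ge4s_j^2\log(1+1/(4t^2))$. Gaussian integration gives
$$\Pr(N\le t)\le\sqrt e\;\mathbb Ee^{-N^2/(2t^2)}\le\sqrt e\prod_j(1+s_j^2/t^2)^{-1/2}\le8\sqrt e\,t^3 .$$
Now (15) follows from (14) and Cauchy–Schwarz.

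Finally, (15) yields
$$\mathbb E\min(1,Y/N)\le\Pr(N\le\eta)+\int_\eta^\infty\mathbb E[Y\mathbf 1_{N\le t}]\,\frac{dt}{t^2}\le C\eta\log(2+1/\eta).\qquad∎$$

**Lemma B.3 (The extremal linear score).** *For $D\ge2$ and arbitrary $m\in\mathbb R$ and $a,b\in\mathbb R^D$,*
$$\big|\mathbb E[\operatorname{sgn}T\,\operatorname{sgn}(m+a^\top g+b^\top h)]\big|\le2\delta_D .$$
*For the score $t+(g_1\mp h_1)/\sqrt2$ with $t>0$, the expectation equals $\pm$ the probability in (4). The numbers $\delta_D$ satisfy the estimates in Theorem 2.2.*

*Proof.* The expectation vanishes if $a=b=0$. Otherwise, by scaling and a change of sign, assume $\|a\|^2+\|b\|^2=1$ and $m=t\ge0$.

The vectors $g^\pm=(g\pm h)/\sqrt2$ are independent standard Gaussians, and $2T=\|g^+\|^2-\|g^-\|^2$. After rotating them separately, the linear part of the score is $Z=g_1^+\cos\theta+g_1^-\sin\theta$ for some $\theta$. Put $Z'=-g_1^+\sin\theta+g_1^-\cos\theta$. Then
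$$2T=A-B+V_D,\qquad A=(Z^2-Z'^2)\cos2\theta,\qquad B=2ZZ'\sin2\theta,$$
where $Z,Z',V_D$ are independent.

The variable $V_D$ has the law of $2\chi_{D-1}$ times an independent standard normal, so it is symmetric and unimodal. Let $\Gamma(s)=\mathbb E\operatorname{sgn}(s+V_D)$. This function is odd and equals $\Pr(|V_D|<s)$ for $s\ge0$. Averaging over the signs of $Z$ and $Z'$, we see that the expectation in the lemma equals
$$\mathbb E\big[J\,\mathbf 1_{|Z|<t}\big],\qquad J=\tfrac12\big(\Gamma(B+A)-\Gamma(B-A)\big).$$
Among intervals of a given length, the centered one has the largest probability under $V_D$. Therefore $|J|\le\Gamma(|A|)\le\Gamma(|Z^2-Z'^2|)$.

Exchanging $Z$ and $Z'$ changes the sign of $J$, so the region $\{|Z|<t,\,|Z'|<t\}$ contributes zero. The absolute value of the expectation is thus at most
$$\mathbb E\big[\Gamma(Z'^2-Z^2)\,\mathbf 1_{|Z|<t<|Z'|}\big],$$
which is the probability in (4). When $\cos2\theta=\mp1$ we have $B=0$ and $J=\pm\Gamma(Z'^2-Z^2)$. This is the equality case.

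Since $|V_D|$ increases stochastically with $D$, we have $\delta_D\le\delta_2$. For $D=2$ and $Z=g_1^-$,
$$\Pr(T>0\mid Z)=\mathbb E\big[e^{-\|g^-\|^2/2}\mid Z\big]=e^{-Z^2/2}/\sqrt2 .$$
The probability in (4) therefore equals
$$\mathbb E\big[(\sqrt2e^{-Z^2/2}-1)\mathbf 1_{|Z|<t}\big]=2\big(\Phi(\sqrt2t)-\Phi(t)\big),$$
which is largest at $t^2=\log2$.

For $D\ge4$ we have $\mathbb E\chi_{D-1}^{-1}\le(D-3)^{-1/2}$, so $\Gamma(s)\le s/\sqrt{2\pi(D-3)}$ for $s\ge0$. Moreover,
$$\mathbb E\big[(Z'^2-Z^2)\mathbf 1_{|Z|<t<|Z'|}\big]=\mathbb E\big[(1-Z^2)\mathbf 1_{|Z|<t}\big]=2t\varphi(t)\le2\varphi(1).$$
Hence $\delta_D\le\varphi(1)/\sqrt{2\pi(D-3)}\le0.1/\sqrt{D-3}$. ∎

### B.4 Proof of Theorem 2.4

Again rescale so that $\mathbb ES^2=\|W\|^2_{L^2}+\tau^2=1$. By the symmetry of $Z$,
$$1-2p_*=\Pr(|W|<\tau|Z|)=\mathbb E\big[\operatorname{sgn}Z\,\operatorname{sgn}(W+\tau Z)\big].\tag{16}$$

**Gaussian tokens.** With $w'=w-\bar\lambda\|g\|$, the law of $W$ given $g$ is $\mathcal N(u,v^2+w'^2)$. So $1-2p_*=\mathbb E\psi(X_1)$, where $X_1=(u,\sqrt{v^2+w'^2},\tau)$. We have
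$$\|X-X_1\|\le2|w'|+\bar\lambda\,\big|\|g\|-\sqrt D\big|\le\frac{2|P_1|+|P_2|}{\|g\|},$$
where $P_1=b^\top g+\sum_i\lambda_i'g_i^2$ and $P_2=\bar\lambda(\|g\|^2-D)$. These polynomials satisfy $\mathbb EP_1^2=\|b\|^2+2\|\lambda'\|^2\le2$ and $\mathbb EP_2^2=2\tau^2\le2$.

The event $\|g\|<1$ has probability at most $C/\sqrt D$. Outside it, $1/\|g\|\le2/(1+\|g\|)$. Hence (8), (9) and Lemma B.2, with $N=\|X\|$ and $\eta=\sqrt{2/D}$, give $|p-p_*|\le C\log(2D)/\sqrt D$.

**General tokens.** Write $\bar T=T/\sqrt D=\sum_iT_i$ and $W=m+\sum_iW_i$, where
$$T_i=g_ih_i/\sqrt D,\qquad W_i=a_ig_i+b_ih_i+\lambda_i'g_ih_i .$$
The pairs $(W_i,T_i)$ are independent and centered, and
$$\sum_i\mathbb ET_i^2=1,\qquad\sum_i\mathbb E[T_iW_i]=D^{-1/2}\sum_i\lambda_i'=0.\tag{17}$$

Let $f:\mathbb R^2\to\mathbb R$ be smooth and bounded, with bounded derivatives, and let $M$ bound its third derivatives. Put $Y_\theta=(W,\ \bar T\sin\theta+Z\cos\theta)$. Gaussian integration by parts in $Z$ gives
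$$\frac d{d\theta}\mathbb Ef(Y_\theta)=\cos\theta\,\Big(\sum_i\mathbb E[T_i\,\partial_2f(Y_\theta)]-\sin\theta\;\mathbb E\,\partial_2^2f(Y_\theta)\Big).$$
Let $\Delta_i=(W_i,T_i\sin\theta)$. The vector $Y_\theta-\Delta_i$ is independent of $(W_i,T_i)$. Expand $\partial_2f$ to first order around this vector, and then replace it by $Y_\theta$ in the expected gradient. This gives
$$\mathbb E[T_i\,\partial_2f(Y_\theta)]=\mathbb E[T_i\Delta_i]^\top\,\mathbb E\nabla\partial_2f(Y_\theta)+O\big(M\|T_i\|_{L^3}\|\Delta_i\|_{L^3}^2\big).$$
By (17), the main terms sum to $\sin\theta\,\mathbb E\partial_2^2f(Y_\theta)$, which cancels the last term of the derivative. The errors sum to at most
$$C_KMD^{-1/2}\sum_i\big(a_i^2+b_i^2+\lambda_i'^2+D^{-1}\big)\le2C_KMD^{-1/2}.$$
Integrating over $0\le\theta\le\pi/2$ yields
$$|\mathbb Ef(W,\bar T)-\mathbb Ef(W,Z)|\le C_KMD^{-1/2}.\tag{18}$$

Fix a smooth function $\zeta:\mathbb R\to[-1,1]$ equal to $\operatorname{sgn}$ outside $[-1,1]$. For $0<\varepsilon\le1$, take $f(s,t)=\zeta(t/\varepsilon)\,\zeta((s+\tau t)/\varepsilon)$, so that $M\le C\varepsilon^{-3}$.

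Each of $\bar T$, $S=W+\tau\bar T$, $Z$ and $W+\tau Z$ has second moment $1$. Each has the form in Lemma B.4, if $Z$ is counted as an extra entry of $g$ (note that $K\ge1$). So each lies in $[-\varepsilon,\varepsilon]$ with probability at most $C_K\varepsilon^{1/3}$. By (16) and (18),
$$|p-p_*|\le C_K\big(\varepsilon^{-3}D^{-1/2}+\varepsilon^{1/3}\big).$$
The choice $\varepsilon=D^{-3/20}$ gives the stated rate.

**Proof of (7).** The upper bound follows from the concavity of $\Phi$ on $[0,\infty)$. For the lower bounds, assume $\Theta>0$ and apply Lemma B.4 to $W/\|W\|_{L^2}$. With (16), it gives $1-2p_*\le C_K\Theta^{-1/3}\,\mathbb E|Z|^{1/3}$. It also gives $|W|/\tau\ge c_K\Theta$ with probability at least $\frac12$, whence $p_*\ge\frac12\big(\Phi(c_K\Theta)-\frac12\big)$. ∎

**Lemma B.4 (Anti-concentration of bilinear scores).** *Let the entries of $g,h$ be independent, with mean $0$, variance $1$ and densities bounded by $K$. Let $F=m+a^\top g+b^\top h+\sum_i\lambda_ig_ih_i$ have arbitrary real coefficients, with $\mathbb EF^2=1$. Then $\Pr(|F|\le\varepsilon)\le C_K\varepsilon^{1/3}$ for all $\varepsilon>0$.*

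*Proof.* We use the following result [20, Theorem 4.1]: if independent variables have densities bounded by $K$, then any linear combination of them with a unit coefficient vector has density bounded by $CK$.

First let $\ell=u+n^\top h$, with deterministic $u,n$ and $u^2+\|n\|^2=1$. Then
$$\Pr(|\ell|\le\varepsilon)\le C_K\varepsilon^{2/3}.\tag{19}$$
To see this, assume $\varepsilon\le\frac18$. If $\|n\|\ge\varepsilon^{1/3}$, use the density bound. Otherwise $|u|\ge\sqrt3/2$, and Chebyshev's inequality bounds the probability by $\Pr(|n^\top h|\ge\frac12)\le4\varepsilon^{2/3}$.

Next,
$$N^2:=\mathbb E[F^2\mid g]=(m+a^\top g)^2+\sum_i(b_i+\lambda_ig_i)^2$$
is a convex combination $\sum_j\pi_j\ell_j^2$ of squares of affine forms in $g$ with $\mathbb E\ell_j^2=1$. If $N\le t$, the indices with $\ell_j^2\le2t^2$ have total weight at least $\frac12$. Markov's inequality and (19) therefore give $\Pr(N\le t)\le C_Kt^{2/3}$. Applying (19) conditionally on $g$, we obtain
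$$\Pr(|F|\le\varepsilon)\le C_K\big(t^{2/3}+(\varepsilon/t)^{2/3}\big).$$
Take $t=\sqrt\varepsilon$. ∎
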